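# Counting Turing Machines in Formal Measures of Intelligence: A Coding Theorem and Its Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the weights that computable deterministic environments receive when all one-tape Turing machines of a given size are counted equally. Take machines with a fixed number $q\ge2$ of states and a large number $n$ of symbols. The fraction that define an environment $\mu$ is $2^{-K(\mu)}$, within a factor polynomial in $n$, provided the Kolmogorov complexity $K(\mu)$ is at most $(\nu-\varepsilon)(q-1)n\log n$. Here $\varepsilon>0$ is fixed and $\nu$ is the positive root of $1-\nu=e^{-q\nu}$. The constant $\nu$ is sharp: beyond it there is an additional exponential factor, whose rate is computed. For machines with two symbols and $n$ states, polynomial agreement is proved when $K(\mu)\le n^{1/4}$. Averaging over sizes gives an intelligence measure with no reference machine. Its weight on every computable deterministic environment agrees with Legg's and Hutter's within a factor polynomial in $K(\mu)$.

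**Keywords:** Kolmogorov complexity, coding theorem, random Turing machines, no free lunch theorem

## 1. Introduction

Legg and Hutter (2006) measure the intelligence of an agent by summing its expected rewards over environments $\mu$ with weights $2^{-K(\mu)}$. The complexity $K$ is defined by a reference prefix universal Turing machine (PUTM). Hibbard (2009) showed that the choice of PUTM can bias the measure severely, and Leike and Hutter (2015) strengthened this conclusion.

Hibbard also examined the natural alternative, which is to count all machines of the same size equally. For finite state machines that never repeat a state, he proved that all agents then have the same intelligence. He concluded that an unequal weighting, such as the one based on $K$, is needed. He also remarked that counting machines implicitly weights each behavior by its number of representations.

This paper computes that implicit weighting for Turing machines and deterministic environments. Let $P(\mu)$ be the fraction of machines with $q$ states and $n$ symbols that define $\mu$, and write $K(\mu)=x(q-1)n\log n$. For fixed $q\ge2$, fixed $\varepsilon>0$ and large $n$, the main result is

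$$
\log\frac1{P(\mu)}=
\begin{cases}
K(\mu)+O(\log n) & \text{if } x\le\nu-\varepsilon,\\
K(\mu)+nI(x)+o(n) & \text{if } x\le1-\varepsilon,\\
\infty & \text{if } x\ge1+\varepsilon,
\end{cases}
$$

where $I$ is an explicit function that is positive exactly when $x>\nu$. Thus equal weights on machines produce the Kolmogorov weights on environments, within polynomial factors, up to a sharp threshold. The reason is that a polynomial fraction of all machines read their own transition tables and run what they find as a program.

The next section defines the counting measure. The third and fourth sections show how a random machine can read its table, and the fifth proves the main result. The sixth treats machines with two symbols and many states, for which a smaller range is obtained. The seventh gives consequences for intelligence measures and prediction.

## 2. A Counting Measure of Intelligence

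Let $A=\{1,\dots,|A|\}$ be the finite set of actions. A *percept* is an observation together with a reward. Identify the finite set of percepts with $X=\{0,\dots,|X|-1\}$, where $|X|\ge2$. An *environment* is a total computable function $\mu$ that maps each nonempty sequence of actions to the percept following its last action.

Fix a PUTM $U$, and let $K(\mu)$ be the length of a shortest program on which $U$ outputs an index of $\mu$. The machine $U$ is used only for comparison and plays no part in the definition of the measure. Logarithms have base 2. Constants may depend on $A$, $X$, $U$ and a fixed number of states $q$, but never on $n$ or $\mu$.

**Definition.** A *machine* with states $1,\dots,q$ and symbols $0,\dots,n-1$ is a table with one entry for each pair of a state and a symbol. The entry is one of $2qn+1$ instructions: either "halt", or a symbol to write, a direction to move and a next state. There is one two-way infinite tape, initially filled with 0.

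Let $b$ be the least integer with $n^b>\max(|A|,|X|)$, so that $b=1$ for large $n$. At each time step the action is written in base $n$ on the $b$ cells beginning at the head. The machine starts in state 1 and runs until it halts. The percept is the number then in the $b$ cells beginning at the head, modulo $|X|$. The tape and head position are kept for the next time step.

The machine *defines* $\mu$ if, for every sequence of actions, it halts at every time step with the percept given by $\mu$. Let $P_{q,n}(\mu)$ be the fraction of the $(2qn+1)^{qn}$ machines that define $\mu$. If $V_\mu^\pi$ is the expected weighted sum of rewards of agent $\pi$ in $\mu$, the counting measure of intelligence is

$$V^\pi=\sum_\mu P_{q,n}(\mu)\,V_\mu^\pi .$$

Machines that define no environment contribute nothing, as with programs in Legg's and Hutter's measure.

Levin's coding theorem (see Li and Vitányi, 1997) relates $K$ to random inputs for a PUTM, so it presupposes a reference machine. Müller (2010) tried to remove that machine by averaging over universal computers, and showed that his construction fails. Delahaye and Zenil (2012) and Soler-Toscano et al. (2014) use the output frequencies of small machines as numerical estimates of $K$. Their output includes all visited cells, so their frequencies differ from the ones studied here.

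Chaitin (1966) and Ben-Amram and Petersen (2002) showed how to store about $\log s$ bits per free entry in a specially built table of size $s$ (see also Petersen, 2017). Requiring such an entry in a random table of size $n$ costs a factor of about $1/n$. This gives a lower bound on frequency whose exponent is too large by a factor of about $\log n/\log s$. To lose only a polynomial factor, we will have to extract a program from a typical table.

The upper bound on frequency needs only an argument familiar from the study of monotone complexity (compare Gács, 1983).

**Proposition 1.** Suppose a rational-valued probability distribution on machines is computed by a $U$ program of length $d$, and gives probability $\theta>0$ to the machines that define $\mu$. Then

$$K(\mu)\le\log(1/\theta)+d+O\big(\log(2+\log(1/\theta))\big).$$

**Proof.** List all nonempty action sequences in a fixed computable order. Each machine yields a string over $X$, consisting of its last percept on each sequence in turn, up to the first sequence on which it fails to halt.

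Put $j=\lfloor\log(1/\theta)\rfloor+1$. Call a finite string *popular* if the machines whose strings extend it have total probability greater than $2^{-j}$. The popular strings can be enumerated, each after its prefixes. At every stage they form a tree with at most $2^j$ leaves.

Keep one numbered marker on each leaf. When a new string is the child of a leaf, move that leaf's marker to it. Otherwise give it a new marker. At most $2^j$ markers are used.

Every prefix of the infinite string of $\mu$ is popular, so some marker visits infinitely many of these prefixes. Markers move only to extensions, so this marker follows the string of $\mu$ forever. Hence $\mu$ can be computed from the distribution, the integer $j$ and the $j$-bit number of the marker. □

For fixed $q$, a positive value of $P_{q,n}(\mu)$ or $P_{n,2}(\mu)$ is at least $2^{-O(n\log n)}$. Proposition 1 therefore gives, for all $\mu$,

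$$P_{q,n}(\mu)\le n^{O(1)}2^{-K(\mu)},\qquad P_{n,2}(\mu)\le n^{O(1)}2^{-K(\mu)}.\tag{1}$$

## 3. A Tape Cell as a Finite State Machine

Fix $q\ge2$ and write $[m]=\{1,\dots,m\}$. A single tape cell behaves as a finite state machine. Its memory is the symbol it holds. Its input is the state in which the head enters, and its output is the direction and state in which the head leaves. This section measures how much can be learned about a random table by experimenting on one cell.

**Definition.** A *cell machine* with $m$ symbols is a map

$$g:[q]\times[m]\to[m]\times\{\text{left},\text{right}\}\times[q],$$

with start symbol 1. The three components of an entry are its *target*, *direction* and *exit state*. The *core* of $g$ is its restriction to the symbols reachable from 1, renumbered in breadth-first order. The machine and its core are *returning* if, from every reachable symbol, every constant input $\alpha\alpha\alpha\cdots$ eventually produces a move to the left.

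A random cell machine is always chosen uniformly. The probability that its core is a given core of size $s\le m$ is

$$(m-1)(m-2)\cdots(m-s+1)\,(2qm)^{-qs}\le m^{-(q-1)s}.\tag{2}$$

Let $\nu$ be the root in $(0,1)$ of $1-\nu=e^{-q\nu}$. For $q=2$ it is about $0.797$. In general $\nu>1/2$ and $q(1-\nu)<1$. We use the theorem of Grusho (1973) that, for the core size $s$ of a random cell machine, $(s-\nu m)/\sqrt m$ converges in distribution to a normal variable. See also Carayol and Nicaud (2012) and Cai and Devroye (2017), where closely related formulas for the probability of each size appear.

Let $H$ be the binary entropy function. Define $I(x)=0$ for $0\le x\le\nu$, and

$$I(x)=\frac x\nu H(\nu)-H(x)-qx\log\frac x\nu\qquad\text{for }\nu\le x\le1 .$$

The equation for $\nu$ gives $I(\nu)=I'(\nu)=0$. On $(\nu,1)$ we have

$$I''(x)=\frac{\log e}{x}\Big(\frac1{1-x}-q\Big)>0 .$$

So $I$ is continuous and nondecreasing, and is positive for $x>\nu$. Finally, put $C_m=(q-1)m\log m$.

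The two sides of a cell can communicate only through the cell itself. An experiment must therefore be prepared on both sides in advance, and we will keep only what is seen on one side.

**Definition.** Let $u$ and $v$ be words over $[q]$ and let $\alpha\in[q]$. The *experiment* $(u,v,\alpha)$ begins with symbol 1 in the cell and the head on its left. Whenever the head is on the left, it enters the cell in the state given by the next unused letter of $u$. If none remains, the experiment ends. Whenever the head is on the right, it enters in the state given by the next unused letter of $v\alpha\alpha\alpha\cdots$. The *outcome* is the list of exit states of the moves to the left.

For a returning machine every experiment ends, and its outcome has length $|u|$. The *data* of a returning machine with $m$ symbols are the outcomes of all experiments with $|u|\le2m$ and $|v|\le m$. They depend only on $m$ and the core.

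Call a value of the data *$j$-light* if the probability that a random cell machine is returning and has these data is at most $2^{-j}$. Let $\rho_m(j)$ be the probability that a random cell machine is returning and has $j$-light data.

**Proposition 2.** Fix $0<x<1$, and let $j\le xC_m$. As $m\to\infty$,

$$\rho_m(j)\ge2^{-mI(x)-o(m)}.$$

If $x<\nu$, then $\rho_m(j)\ge2^{-q-1}$ for all large $m$.

**Proof.** Let $y$ be a symbol of a returning core. For each of the two inputs $111\cdots$ and $222\cdots$, start from $y$ and list the exit states of the first $m$ moves to the left. Call this pair of lists the *signature* of $y$. Identifying the states of a random automaton by signatures is an established technique (Trakhtenbrot and Barzdin, 1973; Freund et al., 1997). Call a core *good* if it is returning and no signature belongs to more than $B=\log^6m$ of its symbols.

*Step 1. If $m\le m'\le2m$, a random cell machine with $m'$ symbols has a good core with probability at least $2^{-q}-o(1)$.*

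Fix an input letter $\alpha$, and call a symbol a root if its entry for $\alpha$ moves left. Suppose there are $r$ roots. By Cayley's formula for forests, there are $r(m')^{m'-r-1}$ choices of the other targets under which every symbol leads to a root. This is a fraction $r/m'$ of all choices, and the mean of $r/m'$ is $1/2$. Entries for different letters are independent, so the machine is returning with probability at least $2^{-q}$.

Now put $\ell=\lceil\log m\rceil$ and fix distinct symbols $y,y'$. Apply the letter $\alpha$ repeatedly, $16\ell$ times from each. Say that $\alpha$ *separates* the pair if both runs contain at least $\ell$ moves to the left, and the lists of their first $\ell$ left exit states differ.

The $32\ell$ symbols read are distinct except with probability $O(\ell^2/m)$. Given that they are distinct, the directions and exit states are independent and uniform. By Hoeffding's inequality, each run has fewer than $\ell$ moves to the left with probability at most $e^{-6\ell}$. If both have at least $\ell$, the two lists agree with probability $q^{-\ell}\le1/m$. So $\alpha$ fails to separate the pair with probability $O(\ell^2/m)$.

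These failures are independent for $\alpha=1$ and $\alpha=2$. The expected number of pairs separated by neither letter is therefore $O(\ell^4)$. By Markov's inequality, there are at most $\log^5m$ such pairs with probability $1-o(1)$. Separated symbols of a returning core have different signatures, which proves Step 1.

*Step 2. At most $2^{O(m\log\log m)}$ good cores of size at most $m$ have the same data.*

Specify the size of the core. For each entry, specify its direction, its exit state and whether it belongs to the breadth-first tree. There are at most $m(4q)^{qm}$ such specifications. Each determines the tree, and hence a word $w_y$ of length less than $m$ leading to each symbol $y$. It also determines all directions produced on every word $w$ of the form $w_y$ or $w_y\beta$, with $\beta\in[q]$.

Split such a word $w$ into two subsequences. The first, $u_w$, contains the first letter and every letter that follows a move to the left. The second, $v_w$, contains the rest. In the experiment $(u_w\alpha^m,v_w,\alpha)$ the cell receives $w$ and then only the letter $\alpha$. The number of moves to the left during $w$ is known and is at most $|u_w|$. The next $m$ items of the outcome, for $\alpha=1,2$, form the signature of the symbol reached by $w$.

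Thus the specification and the data determine the signature of every symbol, and the signature of the target of every entry. In a good core this leaves at most $B$ choices for each target. The number of cores is at most $m(4qB)^{qm}$, which proves Step 2.

*Step 3. Conclusion.*

If $x<\nu$, put $x'=\nu$. Otherwise fix any $x'\in(x,1)$. Put $m'=\lceil x'm/\nu\rceil$, so that $m\le m'\le2m$. Let $G$ be the set of good cores whose size $s$ satisfies $|s-\nu m'|\le m^{2/3}$. These sizes are $x'm+o(m)$, and are less than $m$ when $m$ is large.

By Step 1 and Grusho's theorem, $G$ has probability at least $2^{-q}-o(1)$ for a machine with $m'$ symbols. If $x'=\nu$ then $m'=m$. Otherwise, by (2) and Stirling's formula, replacing $m'$ by $m$ multiplies the probability of each core in $G$ by

$$\binom{m-1}{s-1}\binom{m'-1}{s-1}^{-1}\Big(\frac{m'}m\Big)^{qs}=2^{-mI(x')+o(m)} .$$

So with $m$ symbols, $G$ has probability at least $2^{-q}-o(1)$ in the first case and at least $2^{-mI(x')-o(m)}$ in the second.

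At most $2^j$ values of the data are not $j$-light. By Step 2 and (2), the cores in $G$ having such data have total probability at most

$$2^j\cdot2^{O(m\log\log m)}\cdot2^{-(x'-o(1))C_m}\le2^{-(x'-x-o(1))C_m}.$$

This is negligible compared with the probability of $G$. The proposition follows at once when $x<\nu$, and by letting $x'$ decrease to $x$ when $x\ge\nu$. □

## 4. A Machine That Reads Its Own Table

We now place a fixed interpreter in a bounded number of table entries. It performs the experiments of the previous section on the rest of the table, and converts the data into a program for $U$.

**Proposition 3.** There is a constant $c$, and for each large $n$ an integer $m$ with $n-O(\log n)\le m\le n$, such that the following holds. If $K(\mu)=k$, and $j\le n^2$ is an integer with $\rho_m(j)\ge2^{k+1-j}$, then

$$P_{q,n}(\mu)\ge n^{-c}\rho_m(j)\,2^{-k}.$$

**Proof.** The interpreter is a Turing machine $J$ that does not depend on $n$ or $\mu$. It may have many states. Call its tape symbols, including the blank 0, *plain*.

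*Simulating $J$.* We use the method of Shannon (1956), which needs only states 1 and 2. Add sender symbols $[\gamma,i,d]$ and receiver symbols $\langle\gamma,i,d\rangle$. Here $\gamma$ is a symbol that $J$ can write, $i$ is 0 or the number of a state of $J$, and $d$ is a direction. The instruction "write $\gamma$, move in direction $d$, enter state $i$ of $J$" is executed as follows.

1. Write $[\gamma,i,d]$ and move in direction $d$, in state 1 if $d$ is right and in state 2 if $d$ is left.
2. A plain symbol $\gamma'$ learns $d$ from the state. It becomes $\langle\gamma',0,d\rangle$ and sends the head back.
3. A sender with a positive counter decreases it and sends the head forward in state 1. A receiver entered in state 1 increases its counter and sends the head back.
4. A sender with counter 0 becomes $\gamma$ and sends the head forward in state 2. A receiver $\langle\gamma',i,d\rangle$ entered in state 2 begins the instruction of $J$ for state $i$ and symbol $\gamma'$.

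Only the two cells concerned are visited.

We add three facilities. First, $J$ may issue a *raw* instruction, which is placed in the table as it stands. It writes a specified symbol, moves, and enters a specified one of the $q$ actual states.

Second, the action symbols $1,\dots,|A|$ and two *wall* symbols return control to $J$. When one of them is scanned in actual state $\alpha$, the machine begins an instruction of $J$ assigned to that symbol and to $\alpha$.

Third, for each percept there is a symbol with that residue modulo $|X|$ whose entries are all "halt". To emit the percept, $J$ writes this symbol, steps aside, and returns to it by a raw instruction. It recognizes later time steps by a mark left in the neighboring cell.

All this prescribes the entries of a fixed set of *private* symbols $0,\dots,c_0-1$, with unused entries fixed arbitrarily. A random table has these entries with probability $(2qn+1)^{-qc_0}$. The only other symbols that $J$ writes are $z=c_0$ and $z'=c_0+1$.

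*Performing an experiment.* To perform $(u,v,\alpha)$, the interpreter moves its memory far enough to the left and lays out

$$\text{memory}\;\big|\;\text{left wall}\;\big|\;\text{test cell}\;\big|\;\text{right wall}\;\big|\;v,\ \alpha .$$

It writes $z$ in the test cell last, by a raw instruction that moves onto the left wall. This first arrival at the wall is not recorded.

On arriving at a wall, $J$ replaces it by a plain mark and works on that side. On the left it records the arrival state and finds the next letter of $u$. On the right it finds the next letter of $v\alpha\alpha\cdots$. It then returns to the mark, restores the wall, and enters the test cell in the required state by a raw instruction.

Thus the test cell is visited only as the experiment prescribes. The experiment ends on the left, and the test cell and everything to its right are never visited again.

*Supplying the parameters.* Put $t=20\lceil\log n\rceil$ and $m=n-c_0-t$. The hypothesis implies $k<j\le n^2$, so $(m,j,k)$ has a self-delimiting code of at most $t$ bits. Pad it to length $t$.

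Require distinct symbols $y_1=z',y_2,\dots,y_t$, none private or equal to $z$, with the following entries in state 1. The entry of $y_i$ moves left, has exit state 1 or 2 according to bit $i$ of the code, and writes $y_{i+1}$ if $i<t$. Reveal these entries one at a time. Each is acceptable with conditional probability at least

$$\frac{n-c_0-t-1}{2qn+1}\ge\frac1{4q}.$$

So the requirement has probability at least $(4q)^{-t}=n^{-O(1)}$. When it holds, $J$ reads the parameters by putting $z'$ in a test cell and entering it repeatedly in state 1.

Require also that the entries of the remaining $m$ symbols never halt and write only those $m$ symbols. This has conditional probability

$$\Big(\frac{2qm}{2qn+1}\Big)^{qm}=\Big(1-O\Big(\frac{\log n}n\Big)\Big)^{qm}\ge n^{-O(1)}.$$

Given all these requirements, the remaining entries form a uniformly random cell machine with $m$ symbols and start symbol $z$.

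*Extracting a program.* At the first time step, $J$ stores the action, reads the parameters and collects the data. By enumerating all cell machines with $m$ symbols, it computes the $j$-light values of the data and their probabilities.

Put $\tau=\rho_m(j)2^{-k-1}$. Each light value has probability at most $2^{-j}\le\tau$. The interpreter takes these values in lexicographic order and puts them into bins, closing each bin as soon as its probability reaches $\tau$. A closed bin has probability less than $2\tau$, and an unclosed bin has probability less than $\tau$. The total is $2^{k+1}\tau$, so at least $2^k$ bins are closed. The first $2^k$ are labeled by the binary strings of length $k$.

If the observed data lie in the bin labeled $p$, then $J$ runs $U$ on $p$. From then on it stores the actions and emits the percepts of the environment with index $U(p)$. One label is a shortest program for $\mu$. Its bin has probability at least $\tau$, and every cell machine in that bin is returning. All the corresponding tables define $\mu$, so $P_{q,n}(\mu)\ge n^{-O(1)}\tau$. □

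The interpreter never needs to identify its table exactly. It needs only that the data are unpredictable and that their distribution can be computed.

## 5. A Coding Theorem

A typical table cannot reach all of its symbols, and this is the source of the threshold. Define the *live* symbols of a machine to be the smallest set that contains 0 and the actions, and contains every symbol written by an entry of a live symbol. For large $n$, only live symbols ever appear on the tape.

**Proposition 4.** Fix $q\ge2$ and let $n$ be large.

(i) If a machine with $s$ live symbols defines $\mu$, then $K(\mu)\le(q-1)s\log n+O(n)$.

(ii) Uniformly for $0\le x\le1$, the fraction of machines with at least $xn$ live symbols is at most $2^{-nI(x)+O(\log n)}$.

**Proof.** Put $r=|A|+1$. For (i), number the live symbols in breadth-first order from the $r$ initial ones. Record each symbol's residue modulo $|X|$. For each of its entries, record whether it halts, its direction and next state, and whether it discovers a new symbol. Together with $n$ and $s$, this takes $O(n)$ bits. Exactly $s-r$ entries discover new symbols. The written symbols of the other $(q-1)s+r$ entries take at most $\lceil\log n\rceil$ bits each. This description determines $\mu$.

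For (ii) we may assume $x\ge\nu$. Replace each halting entry by an independent random non-halting instruction. This can only enlarge the live set, and it makes all written symbols independent and uniform. Let $N_s$ be the number of maps $[q]\times[s]\to[s]$ under which every symbol is reachable from the first $r$. The probability of exactly $s$ live symbols is now

$$\binom{n-r}{s-r}N_s\,n^{-qs}.$$

With $n'=\lceil s/\nu\rceil$ in place of $n$, this expression is again a probability and so is at most 1. Hence, for $\nu n\le s\le n$, the original expression is at most

$$\binom{n-r}{s-r}\binom{n'-r}{s-r}^{-1}\Big(\frac{n'}n\Big)^{qs}\le2^{-nI(s/n)+O(\log n)}.$$

Sum over $s\ge xn$ and use the monotonicity of $I$. □

The following is the main result.

**Proposition 5.** Fix $q\ge2$. There is a constant $c$ such that for every $\varepsilon>0$, all sufficiently large $n$, and every environment $\mu$, the following hold with

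$$x=\frac{K(\mu)}{(q-1)n\log n}.$$

(i) If $x\le\nu-\varepsilon$, then

$$n^{-c}\,2^{-K(\mu)}\le P_{q,n}(\mu)\le n^{c}\,2^{-K(\mu)}.$$

(ii) If $x\le1-\varepsilon$, then

$$\Big|\log\frac1{P_{q,n}(\mu)}-K(\mu)-nI(x)\Big|\le\varepsilon n .$$

(iii) If $x\ge1+\varepsilon$, then $P_{q,n}(\mu)=0$.

**Proof.** Put $k=K(\mu)$ and take $m$ from Proposition 3. Then $C_m/C_n\to1$.

For (i), the upper bound is (1). For the lower bound take $j=k+q+2$. When $n$ is large, $j\le(\nu-\varepsilon/2)C_m$, so Proposition 2 gives $\rho_m(j)\ge2^{-q-1}=2^{k+1-j}$. Now apply Proposition 3.

For the lower bound on $P_{q,n}(\mu)$ in (ii), choose $0<\delta<\varepsilon/2$ so that $I$ changes by at most $\varepsilon/2$ on every interval of length $2\delta$. Let $x_1<1$ be the multiple of $\delta$ in $(x+\delta,x+2\delta]$, and take $j=\lfloor x_1C_m\rfloor$. There are finitely many possible $x_1$, so Proposition 2 gives, uniformly in $\mu$,

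$$\rho_m(j)\ge2^{-nI(x)-\varepsilon n/2-o(n)}.$$

Since $j-k\ge(\delta-o(1))C_n$, this exceeds $2^{k+1-j}$ for large $n$. Proposition 3 gives the required bound.

For the upper bound in (ii), Proposition 4(i) shows that every machine defining $\mu$ has at least $s_0$ live symbols, for an integer $s_0\ge0$ with $xn-O(n/\log n)\le s_0\le xn$. Let $F$ be the set of all machines of this size with at least $s_0$ live symbols. The uniform distribution on $F$ has a program of length $O(\log n)$. By Proposition 1, at most a fraction $2^{-k+O(\log n)}$ of $F$ defines $\mu$. Proposition 4(ii) and the uniform continuity of $I$ now give

$$P_{q,n}(\mu)\le2^{-k-nI(s_0/n)+O(\log n)}\le2^{-k-nI(x)+o(n)}.$$

Part (iii) follows from Proposition 4(i), since $s\le n$. □

Because $I(x)>0$ for $x>\nu$, the constant $\nu$ in (i) cannot be increased. With two states, counting reproduces the Kolmogorov weights over about 80 percent of the range of complexities that the machines can express. This proportion tends to 1 as $q$ increases.

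## 6. Machines with Two Symbols

Hibbard measured the size of an environment by its number of states. With two symbols and $n$ states there are no private symbols to serve as walls, so a different argument is needed.

Hamkins and Miasnikov (2006) used the fact that the head of a random machine performs a random walk until a state repeats. During such a walk the machine also writes independent random bits. So the condition that no state repeats, which gave Hibbard's No Free Lunch result, here supplies a random program.

**Proposition 6.** There is a constant $c$ with the following properties, where $k=K(\mu)$.

(i) For all large $n$ and every $\mu$ with $k\le n/10$,

$$k-c\log n\le\log\frac1{P_{n,2}(\mu)}\le k+c\log n+ck\,(k/n)^{1/3}.$$

In particular, $\log(1/P_{n,2}(\mu))=k+O(\log n)$ when $k\le n^{1/4}$.

(ii) For every $\varepsilon>0$, all large $n$ and every $\mu$ with $k\le(1-\varepsilon)n\log n$,

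$$k-c\log n\le\log\frac1{P_{n,2}(\mu)}\le(1+\varepsilon)k+c\log n .$$

**Proof.** Both left inequalities follow from (1). Let $p$ be a shortest program for $\mu$.

For (i), use a fixed two-symbol interpreter $J$ on states $1,\dots,c_0$. A random table contains it with probability $(4n+1)^{-2c_0}$. Number the cells so that, at the first time step, $J$ stores the action to the left of cell 0 and then moves from cell 0 to cell 1 in state $c_0+1$.

The interpreter has a *resume* state. If it is entered at cell 0, with the cells to the left undisturbed, then $J$ reads cells $1,2,\dots$ by extending its block-coded work area to the right. It runs $U$ in parallel on all prefixes of the bits read. When one halts, $J$ simulates the resulting environment at this and all later time steps. It recognizes later time steps by a 1 left beside the head. Since $U$ has a prefix-free domain, the machine defines $\mu$ if cells $1,\dots,k$ hold $p$ when $J$ resumes.

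Let $t$ be the least integer that is at least $(k^2n)^{1/3}$ and has the parity of $k$. Then $t\ge k$, and $c_0+2t\le n/2$ for large $n$. By the ballot theorem, the number of $t$-step walks from 0 to $k$ that are positive after the start is

$$N=\frac kt\binom t{(t+k)/2}\ge\frac{2^{\,t-k^2/t}}{t(t+1)} .$$

The inequality uses $\binom t{yt}\ge2^{tH(y)}/(t+1)$ and $H(y)\ge4y(1-y)$. One such walk followed by the reverse of another gives $N^2$ walks of length $2t$ that visit $k$ and first return to 0 at the end.

Fix one of these walks. Its first step is made by $J$. Require the other $2t-1$ steps to follow the walk in distinct states outside $J$, with the last step entering the resume state. For each $i\le k$, require the last step made from cell $i$ to write bit $i$ of $p$. The other written bits are free.

Every one of these steps uses an entry not previously revealed. The conditional probability of the requirements is therefore at least

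$$2^{\,2t-1-k}\Big(\frac{n-c_0-2t}{4n+1}\Big)^{2t-2}\frac1{4n+1}\ge2^{-2t-k-O(t^2/n+\log n)} .$$

Different walks give disjoint events. Multiplying by $N^2$ and by the probability of $J$ gives

$$\log(1/P_{n,2}(\mu))\le k+O(k^2/t+t^2/n+\log n),$$

which proves (i).

For (ii), the case $k\le n/\log n$ follows from (i). For larger $k$ we use the introspective encoding of Ben-Amram and Petersen (2002). Let $s$ be least with $s\lfloor\log s\rfloor\ge k$. Then $s=(1+o(1))k/\log n\le(1-\varepsilon/2)n$. Pad $p$ and divide it into $s$ blocks of $\lfloor\log s\rfloor$ bits, with values $d_1,\dots,d_s<s$.

Take distinct states $y_1=c_0+1,y_2,\dots,y_s$ outside a fixed interpreter, and let $y_{s+1}$ be its resume state. Each $y_i$ with $i\le s$ preserves the scanned bit and moves right. It enters $y_{i+1}$ on reading 0, and $y_{s+1-d_i}$ on reading 1.

Started at cell 1 of a blank region, this chain returns control at cell $s+1$. If a single 1 is placed at cell $i\le s$, it returns control at cell $i+1+d_i$. By marking these cells and returning to its work area, the interpreter recovers $s$ and all the blocks. It then proceeds as before.

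There are at least $((n-c_0-1)/e)^{s-1}$ choices of $y_2,\dots,y_s$. They give disjoint events, each of probability $(4n+1)^{-2s}$. Hence

$$\log(1/P_{n,2}(\mu))\le s\log n+O(s+\log n)=(1+o(1))k.\qquad\square$$

## 7. Two Free Lunch Results

In this section $P_n$ denotes either $P_{q,n}$ for a fixed $q\ge2$, or $P_{n,2}$. Following Hibbard, choose a minimum size $L\ge2$, assign a weight to each size, and divide that weight equally among the machines of that size. With no maximum size, a simple choice is

$$W_L(\mu)=\sum_{n\ge L}\frac L{n(n+1)}P_n(\mu).$$

This removes the restriction on complexity.

**Proposition 7.** For either family there is a constant $c$ such that, for every $L\ge2$ and every environment $\mu$,

$$(K(\mu)+L)^{-c}\,2^{-K(\mu)}\le W_L(\mu)\le(K(\mu)+L)^{c}\,2^{-K(\mu)}.$$

**Proof.** For the lower bound, keep only the term $n=\max(L,K(\mu)^4,n_0)$, where $n_0$ is a sufficiently large constant. Apply Proposition 5(i) or 6(i).

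For the upper bound we may assume $\log(1/W_L(\mu))\le K(\mu)$. The distribution on machines has a program of length $O(\log L)$, so Proposition 1 gives

$$K(\mu)\le\log(1/W_L(\mu))+O(\log(K(\mu)+L)).\qquad\square$$

Under Hibbard's equal weighting of non-repeating finite state machines, the past of an environment says nothing about its future. To see how different the situation is here, let all Turing machines of one size vote. After each action, every machine that defines an environment consistent with the history casts one vote for the next percept. A percept with the most votes is predicted. This is the halving method of Barzdin and Freivalds (1972). No claim is made that the vote is computable uniformly in $n$.

**Proposition 8.** Fix $\varepsilon>0$ and let $n$ be large. Suppose $K(\mu)\le(\nu-\varepsilon)(q-1)n\log n$ for the family $P_{q,n}$, or $K(\mu)\le n^{1/4}$ for the family $P_{n,2}$. Then on every infinite sequence of actions in $\mu$, the vote makes at most $K(\mu)+O(\log n)$ errors.

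**Proof.** When the vote is wrong, at most half of the voters chose the correct percept, so at least half are eliminated. Machines that define $\mu$ are never eliminated. The number of errors is therefore at most $\log(1/P_n(\mu))$. Apply Proposition 5(i) or 6(i). □

The usual halving bound is the logarithm of the number of machines, which is of order $n\log n$ however simple $\mu$ is. The coefficient 1 on $K(\mu)$ is the best possible. Any deterministic predictor makes $k$ errors on some environment that emits $k$ prescribed bits and then a constant, and that environment has complexity at most $k+O(\log k)$.

## 8. Conclusion

For Turing machines with a fixed number of states and many symbols, equal weighting of machines gives computable deterministic environments their Kolmogorov weights, within polynomial factors, up to a sharp complexity threshold. Averaging over sizes extends the agreement to all such environments. The unequal weighting of environments that Hibbard found necessary can therefore be obtained by counting, without choosing a PUTM.

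The counting measure still depends on the conventions for machines, and polynomial agreement of weights does not force two measures to rank every pair of agents alike. For machines with two symbols, this paper proves polynomial agreement only up to complexity about $n^{1/4}$. It remains open whether that agreement extends to complexity of order $n\log n$.
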